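\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\pr}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of Submodularity for Delayed Vaccination on Single-Source Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the choice of $k$ nodes to vaccinate on a finite tree with one source of infection, when all vaccines become effective after a common random delay. Li, Huang, Lee, and Eun showed that the expected number of saved nodes is monotone and submodular, so that greedy selection is a $(1-1/e)$-approximation. They derive a closed form for this reward recursively and then analyze its differences case by case. We instead write the gain from one more vaccine as a sum of probabilities of events that shrink as the vaccinated set grows. This one identity proves their theorem. We also give short, complete proofs of their closed form and of the gain formula used by their algorithm.
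\end{abstract}

\section{Introduction}

Vaccines and software patches need time to work, and an infection keeps spreading in the meantime. On a tree, a vaccine near the source can shield many nodes but is likely to act too late, while a vaccine farther down is more reliable and shields fewer. Vaccines on a common branch also shield some of the same nodes, so their benefits do not simply add up.

\vspace{2pt}
\noindent\textbf{Prior Work and Motivation:} Li, Huang, Lee, and Eun~\cite{LHLE} studied this trade-off in the susceptible-infected (SI) model. Their main result~\cite[Theorem~2]{LHLE} is that, on a tree with one source, the expected number of saved nodes is a monotone submodular function of the vaccinated set. Their proof, given as a sketch, is the only one we know of for this model. It first finds a closed form for the reward by decomposing the vaccinated set recursively and summing over immunization patterns. It then subtracts two copies of that form, and treats three cases for monotonicity and three more for submodularity.

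The ideas behind our proof are established in related models. Kempe, Kleinberg, and Tardos~\cite{KKT} prove submodularity of influence by fixing the random outcome and counting covered nodes. The firefighter problem on trees is a known case of maximum coverage under group budgets (see~\cite{CV}), and Anshelevich \emph{et al.}~\cite{ACHS} apply submodularity to firefighting. Similar reasoning is used for node blocking, both under the linear threshold model~\cite{Xie} and for a lower bound on the number of protected nodes under the independent cascade model~\cite{Wang}. The closest argument is that of Gutfraind, Hagberg, and Pan~\cite{GHP} for network interdiction. They express the gain from one more interdicted edge through the probability that an evader is caught there and nowhere else on its path.

\vspace{2pt}
\noindent\textbf{Our Contributions:} We apply this reasoning to the path from the source to each node. The theorems are those of~\cite{LHLE}, and our contribution is the simpler proof. For a finite tree with one source and a common delay, we proceed as follows:
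\begin{itemize}
\item First, we obtain the closed form by grouping nodes according to their nearest vaccinated ancestor, with no recursion.
\item Second, we prove monotonicity and submodularity together from one identity, with no case analysis and no use of the closed form.
\item Finally, we evaluate that identity to recover the gains used by the greedy algorithm, and we include the classical proof of its guarantee.
\end{itemize}

\section{Notation and Problem Formulation}

Let $G=(V,E)$ be a finite tree whose root is infected at time $0$. We write $A_i$ and $N_i$ for the sets of ancestors and descendants of node $i$, both excluding $i$, and put $n_i=|N_i|$. The infection needs a random non-negative time to cross each edge. Let $Z_i$ be the sum of these times from the root to $i$, which is the infection time of $i$ when nobody is vaccinated. Thus,
\begin{equation}\label{order}
Z_i\le Z_j \quad\text{whenever } i\in A_j.
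\end{equation}
In~\cite{LHLE}, the edge times are independent and exponential with rate $\lambda$. We do not need this assumption.

A set $S\subseteq V$ is vaccinated at time $0$. At a random time $\tau\ge0$, those nodes of $S$ that are still healthy become immune and block the infection. Vaccination changes nothing up to time $\tau$, so $i\in S$ becomes immune exactly when $Z_i>\tau$. Put $p_i:=\pr\{Z_i>\tau\}$.

As in~\cite{LHLE}, the \emph{saved} nodes are the descendants of immune nodes. The reward is their expected number,
\begin{equation}\label{reward}
r(S)=\sum_{v\in V}\pr\{Z_i>\tau \text{ for some } i\in S\cap A_v\}.
\end{equation}
Given a budget $1\le k\le |V|$, the problem is
\begin{equation*}
\mathcal{P}:\qquad \text{maximize } r(S) \text{ over } S\subseteq V \text{ with } |S|=k.
\end{equation*}

For $u\notin S$, let $\Delta(S,u):=r(S\cup\{u\})-r(S)$. The function $r$ is \emph{monotone} if $\Delta(S,u)\ge0$ always holds. It is \emph{submodular} if $\Delta(S,u)\ge\Delta(T,u)$ whenever $S\subseteq T\subseteq V\setminus\{u\}$.

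\section{Main Results}\label{main}

In this section, we prove the closed form, the submodularity, and the greedy guarantee. The statements carry the same numbers as in~\cite{LHLE}.

\subsection{General Form of Reward Function}

For $i\in V$, define
\begin{equation*}
D_i(S):=N_i\setminus\bigcup_{j\in N_i\cap S}N_j .
\end{equation*}
These are the descendants $v$ of $i$ with no vaccinated node strictly between $i$ and $v$. Their number is $n_i-|\bigcup_{j\in N_i\cap S}N_j|$.

\begin{theorem}\label{closed}
For every $S\subseteq V$,
\begin{equation}\label{form}
r(S)=\sum_{i\in S}|D_i(S)|\,p_i .
\end{equation}
\end{theorem}

\begin{proof}
A node $v$ with no vaccinated ancestor contributes $0$ to (\ref{reward}). If its nearest vaccinated ancestor is $i$, then by (\ref{order}) it is saved exactly when $Z_i>\tau$, so it contributes $p_i$. The nodes whose nearest vaccinated ancestor is $i$ form the set $D_i(S)$.
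\end{proof}

In particular, (\ref{reward}) is the same set function as the closed form analyzed in~\cite{LHLE}.

\subsection{Submodularity of Reward Function}

We now prove the main theorem directly from (\ref{reward}).

\begin{theorem}\label{sub}
The reward $r$ is monotone and submodular.
\end{theorem}

\begin{proof}
When $u$ is added to $S$, every saved node stays saved. A node $v$ is newly saved exactly when it lies below $u$, the vaccine at $u$ succeeds, and all vaccines in $S\cap A_v$ fail. Hence,
\begin{equation}\label{key}
\Delta(S,u)=\sum_{v\in N_u}\pr\{Z_u>\tau,\ Z_i\le\tau\ \ \forall i\in S\cap A_v\}.
\end{equation}
Every term is non-negative, so $r$ is monotone. Enlarging $S$ only adds conditions to each event, so $r$ is submodular.
\end{proof}

\subsection{Greedy Algorithm}

The greedy algorithm starts from $S=\emptyset$ and, $k$ times, adds a node $u\notin S$ with the largest gain $\Delta(S,u)$. In~\cite{LHLE}, this gain is computed as
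\begin{equation}\label{gain}
\Delta(S,u)=|D_u(S)|\,(p_u-p_a),
\end{equation}
where $a$ is the nearest vaccinated ancestor of $u$, and $p_a$ is read as $0$ if there is none.

To verify (\ref{gain}), consider the event for $v$ in (\ref{key}). If $v\notin D_u(S)$, some $j\in S$ lies between $u$ and $v$, and the event is empty because $Z_j\ge Z_u$. If $v\in D_u(S)$, then $S\cap A_v=S\cap A_u$. By (\ref{order}), the event is then $\{Z_a\le\tau<Z_u\}$, or $\{\tau<Z_u\}$ if $a$ does not exist, and its probability is $p_u-p_a$.

\begin{corollary}\label{greedy}
The greedy algorithm returns a set whose reward is at least $1-1/e$ times the optimal value of $\mathcal{P}$.
\end{corollary}

\begin{proof}
We repeat the argument of Nemhauser, Wolsey, and Fisher~\cite{NWF}. Let $S^\star$ be optimal, let $S_t$ be the greedy set after $t$ steps, and put $g_t:=r(S^\star)-r(S_t)$. For $t<k$, monotonicity, submodularity, and the greedy rule give, in turn,
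\begin{align*}
g_t&\le r(S_t\cup S^\star)-r(S_t)\\
&\le\sum_{u\in S^\star\setminus S_t}\Delta(S_t,u)\le k\,(g_t-g_{t+1}).
\end{align*}
Thus, $g_k\le(1-1/k)^k g_0\le r(S^\star)/e$, since $r(\emptyset)=0$.
\end{proof}

\section{Discussions on Multiple-Source Scenarios}

We close with the multiple-source settings of~\cite[Section~IV]{LHLE}. Here a node is saved if immune nodes other than itself separate it from every source.

\subsection{Disconnected Trees and Connected Sources}

Section~\ref{main} never uses the connectedness of $G$. Its statements and proofs therefore hold unchanged on a finite forest with one source in each component. If several sources form a connected subtree, we delete the edges among them, as in~\cite{LHLE}. This does not affect the epidemic, and it leaves such a forest.

\subsection{Distant Sources}

When the infection can reach a node from two directions, one immune node need not save it, and submodularity can fail. This is the known combination effect of node blocking~\cite{Wang}. For example, take the path $s,a,v,b,s'$ with sources $s$ and $s'$, independent exponential edge times of rate $\lambda$, and a constant delay $\tau$. Vaccinating only $a$ or only $b$ saves no node. Vaccinating both saves $v$ with probability $e^{-2\lambda\tau}$. Hence, $\Delta(\{a\},b)>0=\Delta(\emptyset,b)$. This is consistent with~\cite{LHLE}, which offers only a heuristic for this setting.

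\section{Conclusion}

For a finite tree with one source and a common immunization delay, the submodularity theorem of Li, Huang, Lee, and Eun follows from the single identity (\ref{key}). Their formulas for the reward and its gains need only the further fact that infection times do not decrease down a branch. The proofs hold for any joint distribution of the non-negative edge times and the delay.

\begin{thebibliography}{8}

\bibitem{LHLE}
S.~Li, X.~Huang, C.-H. Lee, and D.~Y. Eun, ``Controlling epidemic spread under immunization delay constraints,'' arXiv:2307.06889, 2023.

\bibitem{KKT}
D.~Kempe, J.~Kleinberg, and \'E.~Tardos, ``Maximizing the spread of influence through a social network,'' in \emph{ACM KDD}, 2003, pp. 137--146.

\bibitem{CV}
P.~Chalermsook and D.~Vaz, ``New integrality gap results for the firefighters problem on trees,'' arXiv:1601.02388, 2016.

\bibitem{ACHS}
E.~Anshelevich, D.~Chakrabarty, A.~Hate, and C.~Swamy, ``Approximation algorithms for the firefighter problem: Cuts over time and submodularity,'' in \emph{ISAAC}, 2009.

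\bibitem{Xie}
J.~Xie, F.~Zhang, K.~Wang, J.~Liu, X.~Lin, and W.~Zhang, ``Influence minimization via blocking strategies,'' \emph{INFORMS J. Comput.}, doi:10.1287/ijoc.2024.0591; arXiv:2312.17488.

\bibitem{Wang}
J.~Wang, Y.~Wu, X.~Wang, Y.~Zhang, L.~Qin, W.~Zhang, and X.~Lin, ``Efficient influence minimization via node blocking,'' \emph{Proc. VLDB Endow.}, vol.~17, no.~10, 2024; arXiv:2405.12871.

\bibitem{GHP}
A.~Gutfraind, A.~Hagberg, and F.~Pan, ``Optimal interdiction of unreactive Markovian evaders,'' arXiv:0903.0173, 2009.

\bibitem{NWF}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher, ``An analysis of approximations for maximizing submodular set functions---I,'' \emph{Mathematical Programming}, vol.~14, no.~1, pp. 265--294, 1978.

\end{thebibliography}

\end{document}
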